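# A Short Proof of the Complexity of Biased Nested Multilevel Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

**AMS Subject Classification:** 65C05, 62P05

**Keywords:** Multilevel Monte Carlo, Nested expectation, Antithetic sampling, Linearisation

Haji-Ali and Spence estimate $\mathsf E[\max\{\mathsf E[X\mid Y],\pi(Y)\}]$ by placing a biased multilevel estimator inside an antithetic one. Their main theorem bounds the cost of root mean square error $\varepsilon$ by order $\varepsilon^{-2}$, or by order $\varepsilon^{-2}|\log\varepsilon|^3$ at Euler–Maruyama rates. We give a short, self-contained proof. The maximum is replaced by the branch which the exact problem selects, and the error of doing so is accumulated one inner sample at a time. This needs only the inequalities of Chebyshev and Hölder. The Burkholder–Davis–Gundy inequality, the higher moments of the inner estimator and the separate analysis of antithetic pairs all disappear. We also identify a small correction to the coupling, without which the theorem can fail for some inner sample sizes.

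## 1 Introduction

The subject of this note is the cost of multilevel Monte Carlo (MLMC) estimation of

$$
U_0=\mathsf E\big[\max\{U_1(Y),\pi(Y)\}\big],\qquad U_1(Y)=\mathsf E[X\mid Y]. \tag{1}
$$

Here $X$ is real, $Y$ takes values in $\mathbb R^d$ and $\pi:\mathbb R^d\to\mathbb R$. Both $X$ and $Y$ are available only through approximations whose cost grows with their accuracy. An option with one early exercise date is the standard example: $\pi(Y)$ is the exercise value and $U_1(Y)$ is the continuation value. The case $\pi=0$ occurs in the computation of expected shortfall [6].

With exact samples, antithetic MLMC attains root mean square error $\varepsilon$ at cost of order $\varepsilon^{-2}$ [2, 3, 5, 6]; see [10] for a recent randomised version. Approximate samples are treated in [7] through unbiased inner estimates, which require fast strong convergence. Haji-Ali and Spence [9] relax this requirement by using a biased inner MLMC estimate. Their main result [9, Theorem 3.10] gives cost of order $\varepsilon^{-2}$ or $\varepsilon^{-2}|\log\varepsilon|^3$, according to the rates at which $X$ and $Y$ are approximated.

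Their proof, the only one we know of, follows the route of [8, Theorem 5.2] and [5, Theorem 3]. It first bounds a higher moment of the inner error by two applications of the Burkholder–Davis–Gundy inequality [9, Lemmas 3.2 and 3.3]. That bound enters a truncation argument for antithetic pairs [9, Lemma A.1]. Two further steps account for the bias in $X$ and the mismatch in $Y$ [9, Propositions 3.8 and 3.9].

This note contributes the following.

1. Section 2 proves one elementary inequality, which says that the maximum in (1) can be treated as a linear function. It replaces all three lemmas named above.
2. Section 3 deduces the theorem, stated here as Theorem 3.5. After linearisation, a single identity handles the antithetic cancellation, the bias in $X$ and the mismatch in $Y$. No result of [9] and no general MLMC complexity theorem is used.
3. Section 4 shows that the same argument covers the doubly antithetic estimator of [9, Section 4].
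4. The inner sample sizes in [9] depend on a parameter $\zeta\ge1$. For $\zeta=1$, which is always admissible, our estimator is exactly theirs. For $\zeta>1$, we let the two coarse estimates share some samples. Appendix A shows that the theorem can be false without this change.

Throughout, $\|V\|_p=\mathsf E[|V|^p]^{1/p}$ and $x^+=\max\{x,0\}$. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the levels and of $\varepsilon$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

## 2 Linearisation of the Maximum

Let $Z$ be a real random variable such that, for some $\rho>0$,

$$
\mathsf P[|Z|<x]\le\rho x\qquad\text{for all }x>0. \tag{2}
$$

An estimate $W$ of $Z$ usually has the sign of $Z$, in which case $W^+=\mathbf 1_{\{Z>0\}}W$. The next lemma shows that the error in this formula is of smaller order than the natural bound on $W-Z$.

**Lemma 2.1.** *Let $q>2$ and $\kappa=(q-2)/(3q)$. Let $Z$ satisfy (2) and let $W=Z+\xi_0+\dots+\xi_n$, where*

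$$
\mathsf E[\xi_j\mid Z,\xi_0,\dots,\xi_{j-1}]=0\quad(1\le j\le n),\qquad \sum_{j=0}^n\|\xi_j\|_q^2\le\sigma^2
$$

*for some $\sigma>0$. The term $\xi_0$ need not be centred. Then $\|W-Z\|_2\le\sigma$ and*

$$
\big\|W^+-\mathbf 1_{\{Z>0\}}W\big\|_2^2\le2(1+\rho)\,\sigma^{2+2\kappa}. \tag{3}
$$

*Proof.* Set $W_{-1}=Z$ and $W_j=W_{j-1}+\xi_j$. The $\xi_j$ are orthogonal, so $\|W_j-Z\|_2\le\sigma$ for every $j$.

Call a number $w$ *wrong* if $\mathbf 1_{\{w>0\}}\ne\mathbf 1_{\{Z>0\}}$. A wrong $w$ satisfies $|w-Z|=|w|+|Z|$. Hence (2) and Chebyshev's inequality, with $x=\sigma^{2/3}$, give

$$
\mathsf P[W_j\text{ is wrong}]\le\mathsf P[|Z|<x]+\mathsf P[|W_j-Z|\ge x]\le(1+\rho)\sigma^{2/3}. \tag{4}
$$

Let $\phi(w)=(w^+-\mathbf 1_{\{Z>0\}}w)^2$, which equals $w^2$ if $w$ is wrong and $0$ otherwise. Its derivative is $2$-Lipschitz and also vanishes unless $w$ is wrong. Writing $A_j$ for the event that $W_{j-1}$ or $W_j$ is wrong, we obtain

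$$
\phi(W_j)\le\phi(W_{j-1})+\phi'(W_{j-1})\,\xi_j+\xi_j^2\,\mathbf 1_{A_j}.
$$

Indeed, this is Taylor's inequality on $A_j$, and every term is zero off $A_j$.

Since $Z$ is not wrong, $\phi(W_{-1})=\phi'(W_{-1})=0$. For $j\ge1$, the term $\phi'(W_{j-1})\xi_j$ is integrable because $|\phi'(w)|\le2|w-Z|$, and it has mean zero by hypothesis. Summing over $j$ and applying Hölder's inequality and (4),

$$
\mathsf E[\phi(W)]\le\sum_{j=0}^n\|\xi_j\|_q^2\,\mathsf P[A_j]^{1-2/q}\le\sigma^2\big(2(1+\rho)\sigma^{2/3}\big)^{1-2/q},
$$

which implies (3). ∎

**Remark 2.2.** The split in (4), and its combination with Hölder's inequality, are taken from [5, 8]. A similar split controls plug-in classifiers in [1, Section 5]. Linearising the outer function is also a familiar idea; see [7, Section 2.4] and [10, Remark 1]. Taylor expansion one increment at a time is Lindeberg's classical device, and it is used for moment inequalities in [11]. The simplification comes from combining them so that Hölder's inequality is applied to each increment. Applying it to the whole sum would call for a higher moment of that sum.

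## 3 Nested Multilevel Estimation

We now apply Lemma 2.1 to the inner estimator, and then form the outer corrections.

### 3.1 Approximation of $X$ and $Y$

The setting is that of [9]. Let $Y_\ell$ approximate $Y$, and let $\mathcal G$ be the $\sigma$-algebra generated by the states $Y,Y_0,Y_1,\dots$. Let $X(y)$ be a sample of $X$ given $Y=y$, and let $X_k(y)$ approximate it. The inner corrections $\Delta_kX(y)$ satisfy

$$
\mathsf E[\Delta_kX(y)]=\mathsf E[X_k(y)-X_{k-1}(y)],\qquad X_{-1}=0.
$$

Given $\mathcal G$, an inner variable evaluated at one of the states has the law prescribed for that value of $y$. Samples $\Delta_kX^{(n)}$ with different indices $(k,n)$ are independent given $\mathcal G$, while evaluations of the same sample at different states are coupled. For $\ell\ge1$, write

$$
\delta_\ell f=f(Y_\ell)-f(Y_{\ell-1}).
$$

**Assumption 3.1.** *The variables $X$ and $\pi(Y)$ belong to $L^q$ for some $q>2$, and $Z:=U_1(Y)-\pi(Y)$ satisfies (2).*

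**Assumption 3.2.** *We have $\mathrm{Cost}(Y_\ell)\lesssim2^\ell$ and $\mathrm{Cost}(\Delta_kX(y))\lesssim2^k$. For some $\zeta,\beta,\theta\ge1$ and $\lambda\ge0$,*

$$
\|X_\ell(Y_\ell)-X(Y)\|_q+\|\pi(Y_\ell)-\pi(Y)\|_q\lesssim(\ell+1)^\lambda2^{-\ell/2}, \tag{5}
$$

$$
\|\Delta_kX(Y_\ell)\|_q\lesssim(k+1)^\lambda2^{-\zeta k/2}, \tag{6}
$$

$$
\|\Delta_\ell X(Y_\ell)\|_2\lesssim2^{-\beta\ell/2}, \tag{7}
$$

$$
\|\delta_\ell f\|_2\lesssim2^{-\theta\ell/2}\qquad\text{for }f\in\{\pi,\ X_k,\ \Delta_kX\}. \tag{8}
$$

The hypotheses of [9, Theorem 3.10] imply these, with $\beta=\beta_2$, $\theta=\theta_2$, $\lambda=\lambda_q/q$ and any $\zeta\in[1,\beta_q]$:

- Their Assumption 2.2 gives (2) for small $x$, and enlarging $\rho$ gives it for all $x$.
- Their Assumptions 3.1 and 3.7 with $p=q$ give (5), by the triangle inequality through $X_\ell(Y)$.
- Their Assumption 3.6 gives (6) with $p=q$, and gives (7) with $p=2$ since $\lambda_2=0$.
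- Their Assumption 3.7 with $p=2$ gives (8), directly for $\Delta_kX$ and through $f(Y)$ for $\pi$ and $X_k$.

Costs are counted as in [9, equations (7) and (19)].

Choose positive integers $N_{\ell,k}$, for $0\le k\le\ell$, such that

$$
N_{\ell,k}\asymp\max\{2^{\ell-\zeta k},1\},\qquad N_{\ell,k}/N_{\ell-1,k}\in\{1,2\}\quad(k<\ell). \tag{9}
$$

One such choice is $N_{\ell,k}=N_{0,0}2^{(\ell-\lfloor\zeta k\rfloor)^+}$. The inner estimate and the resulting payoff are

$$
\widehat U_\ell(y)=\sum_{k=0}^\ell\frac1{N_{\ell,k}}\sum_{n=1}^{N_{\ell,k}}\Delta_kX^{(n)}(y),\qquad P_\ell=\max\{\widehat U_\ell(Y_\ell),\pi(Y_\ell)\}. \tag{10}
$$

Let $I=\mathbf 1_{\{Z>0\}}$ record the branch selected by the exact problem. It is used only in the analysis, and it is the same at every level.

**Lemma 3.3.** *Under Assumptions 3.1 and 3.2, $\mathsf E[P_\ell]\to U_0$ and*

$$
P_\ell=I\,\widehat U_\ell(Y_\ell)+(1-I)\,\pi(Y_\ell)+R_\ell,\qquad\|R_\ell\|_2^2\lesssim2^{-(1+\kappa/2)\ell}. \tag{11}
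$$

*Proof.* Put $W=\widehat U_\ell(Y_\ell)-\pi(Y_\ell)$, so that $P_\ell=\pi(Y_\ell)+W^+$ and $R_\ell=W^+-IW$. Then $W-Z$ is the sum of the $\mathcal G$-measurable term

$$
\xi_0=\mathsf E[X_\ell(Y_\ell)-X(Y)\mid\mathcal G]-\pi(Y_\ell)+\pi(Y)
$$

and the terms $N_{\ell,k}^{-1}\big(\Delta_kX^{(n)}(Y_\ell)-\mathsf E[\Delta_kX(Y_\ell)\mid\mathcal G]\big)$. List the latter in any order as $\xi_1,\xi_2,\dots$. They are independent and centred given $\mathcal G$. By (5), (6) and (9),

$$
\sum_j\|\xi_j\|_q^2\lesssim(\ell+1)^{2\lambda}\Big(2^{-\ell}+\sum_{k=0}^\ell\frac{2^{-\zeta k}}{N_{\ell,k}}\Big)\lesssim(\ell+1)^{2\lambda+1}2^{-\ell}.
$$

Lemma 2.1 now gives (11), where halving $\kappa$ absorbs the power of $\ell+1$. It also gives

$$
|\mathsf E[P_\ell]-U_0|\le\|\pi(Y_\ell)-\pi(Y)\|_2+\|W-Z\|_2\to0. \qquad ∎
$$

### 3.2 Antithetic Corrections and Cost

For $\ell\ge1$, form two copies of $\widehat U_{\ell-1}$ from the samples in $\widehat U_\ell$. At each inner level $k<\ell$, the copy $\widehat U^{(0)}_{\ell-1}$ uses the first $N_{\ell-1,k}$ samples and $\widehat U^{(1)}_{\ell-1}$ uses the last $N_{\ell-1,k}$. By (9), they either split the samples in half or share them all. In both cases,

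$$
\widehat U_\ell=\tfrac12\big(\widehat U^{(0)}_{\ell-1}+\widehat U^{(1)}_{\ell-1}\big)+B_\ell,\qquad B_\ell=\frac1{N_{\ell,\ell}}\sum_{n=1}^{N_{\ell,\ell}}\Delta_\ell X^{(n)}. \tag{12}
$$

Define $D_0=P_0$ and, for $\ell\ge1$,

$$
D_\ell=P_\ell-\frac12\sum_{i=0}^1\max\big\{\widehat U^{(i)}_{\ell-1}(Y_{\ell-1}),\pi(Y_{\ell-1})\big\}. \tag{13}
$$

Each coarse term has the law of $P_{\ell-1}$. Therefore the MLMC estimator

$$
\sum_{\ell=0}^L\frac1{M_\ell}\sum_{m=1}^{M_\ell}D_\ell^{(m)}, \tag{14}
$$

built from independent copies $D_\ell^{(m)}$ of $D_\ell$, has mean $\mathsf E[P_L]$.

For $\zeta=1$ and $N_{\ell,k}=N_{0,0}2^{\ell-k}$, no samples are shared and $D_\ell$ is the correction $\Delta_\ell^{(\mathrm{ML},Y)}$ of [9]. For $\zeta>1$, some sample sizes do not double from one level to the next. Sharing those samples keeps the sum telescoping; see Appendix A.

Set $\gamma=\min\{\beta,\theta,1+\kappa/2\}$. Let $h_\ell=1$ if $\zeta=1$, and $h_\ell=\ell+1$ if $\zeta>1$.

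**Proposition 3.4.** *Under Assumptions 3.1 and 3.2,*

$$
\|D_\ell\|_2^2\lesssim v_\ell:=h_\ell2^{-\gamma\ell},\qquad\mathrm{Cost}(D_\ell)\lesssim c_\ell:=(\ell+1)2^\ell/h_\ell.
$$

*Proof.* By (9), $\sum_kN_{\ell,k}2^k\lesssim c_\ell$ and $\sum_kN_{\ell,k}^{-1}\lesssim h_\ell$. The first sum bounds the cost. Also $D_0\in L^2$ by Assumption 3.1, (5) and (6).

For $\ell\ge1$, apply (11) to the three maxima in (13) and then use (12). This gives

$$
D_\ell=I\,B_\ell(Y_\ell)+(1-I)\,\delta_\ell\pi+\frac I2\sum_{i=0}^1\delta_\ell\widehat U^{(i)}_{\ell-1}+R_\ell-\frac12\sum_{i=0}^1R^{(i)}_{\ell-1}, \tag{15}
$$

where each $R^{(i)}_{\ell-1}$ has the law of $R_{\ell-1}$. The first two terms and the remainders have squared $L^2$ norm $\lesssim2^{-\gamma\ell}$, by (7), (8) and (11) respectively.

Given $\mathcal G$, the variable $\delta_\ell\widehat U^{(i)}_{\ell-1}$ is a sum of independent terms, with total mean $\mathsf E[\delta_\ell X_{\ell-1}\mid\mathcal G]$. Adding its squared conditional mean and its conditional variance, and using (8),

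$$
\big\|\delta_\ell\widehat U^{(i)}_{\ell-1}\big\|_2^2\le\|\delta_\ell X_{\ell-1}\|_2^2+\sum_{k=0}^{\ell-1}\frac{\|\delta_\ell\Delta_kX\|_2^2}{N_{\ell-1,k}}\lesssim h_\ell2^{-\theta\ell}. \qquad ∎
$$

It remains to choose $L$ and $M_\ell$. We use the allocation of Giles [4], and bound the bias by second moments as in [5, Remark 1].

**Theorem 3.5** (Haji-Ali and Spence [9, Theorem 3.10]). *Let Assumptions 3.1 and 3.2 hold. There is a constant $C$ such that, for every $0<\varepsilon\le1/2$, some choice of $L$ and $M_0,\dots,M_L$ gives the estimator (14) root mean square error at most $\varepsilon$ and cost at most*

$$
C\varepsilon^{-2}\times\begin{cases}1&\text{if }\beta>1\text{ and }\theta>1,\\ |\log\varepsilon|^3&\text{otherwise.}\end{cases}
$$

*Proof.* Since $v_{\ell+j}\le(j+1)2^{-j}v_\ell$, Proposition 3.4 provides $K\ge1$ with

$$
\Big(\sum_{m\ge\ell}\|D_m\|_2\Big)^2\le Kv_\ell\qquad\text{for all }\ell\ge0.
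$$

Let $L\ge0$ be the least integer with $2Kv_{L+1}\le\varepsilon^2$, so that $L+1\lesssim|\log\varepsilon|$. By Lemma 3.3, $U_0-\mathsf E[P_L]=\sum_{m>L}\mathsf E[D_m]$. The squared bias is therefore at most $\varepsilon^2/2$.

Take

$$
S=\sum_{\ell=0}^L\sqrt{v_\ell c_\ell},\qquad M_\ell=\Big\lceil2K\varepsilon^{-2}S\sqrt{v_\ell/c_\ell}\,\Big\rceil.
$$

The variance of (14) is at most $\sum_\ell Kv_\ell/M_\ell\le\varepsilon^2/2$. The number being rounded up is at least $2K\varepsilon^{-2}v_\ell$. This exceeds $1$, by the minimality of $L$ and because $v_0=1$. So rounding at most doubles it, and

$$
\sum_{\ell=0}^LM_\ell c_\ell\le4K\varepsilon^{-2}S^2.
$$

Finally, $v_\ell c_\ell=(\ell+1)2^{-(\gamma-1)\ell}$. If $\beta,\theta>1$, then $\gamma>1$ and $S$ is bounded independently of $L$. Otherwise $\gamma=1$ and $S^2\le(L+1)^3$. ∎

## 4 Antithetic Approximation of $Y$

The proof of the main theorem is complete. In [9, Section 4] the theorem is extended to antithetic path couplings such as that of [8], and the argument above covers this case too.

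Let $Y'_\ell$ be a second approximation of $Y$ with the same law as $Y_\ell$, and include it in $\mathcal G$. In (13), replace $P_\ell$ by its average with $\max\{\widehat U_\ell(Y'_\ell),\pi(Y'_\ell)\}$. Redefine

$$
\delta_\ell f=\tfrac12\big(f(Y_\ell)+f(Y'_\ell)\big)-f(Y_{\ell-1}).
$$

**Assumption 4.1.**

1. *The payoff is a finite sum $\pi=\pi_s+\sum_rg_r^+$. Here $\pi_s$ has bounded first and second derivatives, each $g_r$ is affine, and each $g_r(Y)$ satisfies (2).*
2. *We have $\|Y_\ell-Y\|_q+\|Y'_\ell-Y\|_q\lesssim2^{-\ell/2}$, and (5) also holds for $Y'_\ell$.*
3. *We have $\|\delta_\ell f\|_2\lesssim2^{-\theta\ell/2}$ when $f$ is the identity map, $X_k$ or $\Delta_kX$.*

These conditions follow from [9, Assumptions 3.6, 4.1 and 4.2], together with the Lipschitz property of $\pi$ used in the proof of [9, Lemma 4.3].

**Proposition 4.2.** *Theorem 3.5 holds for the doubly antithetic corrections, with Assumption 4.1 in place of (8).*

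*Proof.* We first recover (8) for $\pi$. The vector $G=\nabla\pi_s(Y)+\sum_r\mathbf 1_{\{g_r(Y)>0\}}\nabla g_r$ is bounded. For $V\in\{Y_\ell,Y'_\ell,Y_{\ell-1}\}$, we claim that

$$
\|\pi(V)-\pi(Y)-G\cdot(V-Y)\|_2\lesssim2^{-(1+\kappa)\ell/2}.
$$

For the term $g_r^+$, this is Lemma 2.1 with $n=0$, applied to $g_r(V)$ as an estimate of $g_r(Y)$. For $\pi_s$, the Taylor remainder is $\lesssim\min\{|V-Y|,|V-Y|^2\}\le|V-Y|^{1+\kappa}$, and $2(1+\kappa)\le q$. This proves the claim.

The linear parts of the three expansions combine to $G\cdot\big(\tfrac12(Y_\ell+Y'_\ell)-Y_{\ell-1}\big)$. Hence (8) holds for the new $\delta_\ell$ with exponent $\min\{\theta,1+\kappa\}$, which exceeds $1$ exactly when $\theta$ does.

Lemma 3.3 applies to both fine states. So (15) remains true once $B_\ell(Y_\ell)$ and $R_\ell$ are averaged over these two states. The means $\mathsf E[D_\ell]$ are unchanged, and the proofs of Proposition 3.4 and Theorem 3.5 apply as written. ∎

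## 5 Conclusion

The cost bounds of [9] follow from one fact: up to a remainder of mean square $O(2^{-(1+\kappa/2)\ell})$, the approximate payoff is linear, with coefficients that do not depend on the level. The rest is a variance computation for sums of conditionally independent terms.

The intermediate estimates of [9] give more than the theorem needs. They bound higher moments of the corrections, and their counterpart of our exponent $1+\kappa/2$ is the larger number $3q/(2q+2)$, up to logarithmic factors. We have not reproved these estimates, since any exponent above $1$ yields the same two cost bounds.

## A Independent Coarse Estimates for $\zeta>1$

This appendix is not used in the proofs above. In [9], the two coarse estimates are always conditionally independent, and the fine estimate is *defined* by the right side of (12). It then contains $2N_{\ell-1,k}$ samples at inner level $k<\ell$. When this number differs from $N_{\ell,k}$, the expectations need not telescope.

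For an example, let $Y=Y_\ell$ be constant and let $\pi=0$. Let $X=1$ with probability $2/3$ and $X=-1$ otherwise, so that $U_0=Z=1/3$. Take $X_0=0$, $X_k=X$ for $k\ge1$, and $\Delta_kX=X_k-X_{k-1}$. Only $\Delta_1X=X$ is non-zero, and all assumptions of [9, Theorem 3.10] hold with $\beta_p=\theta_p=3$ and $\lambda_p=0$.

Choose $\zeta=3$ and $N_{\ell,k}=\max\{2^{\ell-3k},1\}$, so that $N_{1,1}=N_{2,1}=N_{3,1}=1$. With independent coarse estimates, the corrections at levels $0$ and $1$ have means $0$ and $\mathsf E[X^+]=2/3$. At levels $2$ and $3$, each coarse estimate is a single sample of $X$ and the fine estimate is their average. Each of these corrections has mean

$$
\tfrac49-\tfrac23=-\tfrac29.
$$

All later corrections are non-positive, by convexity of $x\mapsto x^+$.

The estimator therefore has mean $0$, $2/3$ and $4/9$ for $L=0,1,2$, and mean at most $2/9$ for $L\ge3$. Its bias is at least $1/9$ in absolute value for every choice of $L$ and $M_\ell$. The same sample sizes satisfy (9), so Theorem 3.5 applies to this example once samples are shared as in Section 3.2.
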